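\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\begin{document}
\title{Access for Every Member: Nearly Optimal Mechanisms for DAOs with Collective Utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Nearly Optimal Mechanisms for DAOs with Collective Utilities}
\institute{}
\maketitle

\begin{abstract}
A decentralized autonomous organization (DAO) that wins a public good in a second-price auction must divide the price and the access among its members. Chen and Zhou gave a mechanism for members who put weight $\alpha>0$ on their DAO's welfare and cannot pay more than their values. It is individually rational, budget balanced, treats equal bids equally, and is incentive compatible in generic games. However, it may exclude small members completely. We also show that, for fixed $\alpha$ and DAOs of size at most $\ell$, its welfare approximation ratio is at least $(\frac{1+\alpha}{1+\ln(1+\alpha)}-o(1))\ln\ell$.

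We give a mechanism with the same four properties that bids at least as much and, at any price theirs can pay, gives each member at least as much access. Every member of the winning DAO receives at least a positive share of access that depends only on $\alpha$, and the welfare ratio is $O(1+\frac{\ln\ell}{1+\alpha})$. We prove a matching lower bound for deterministic mechanisms that have the four properties, charge nonnegative payments and pass on the bids of individual bidders unchanged. For fixed $\alpha$ and large $\ell$ the two bounds are within a factor of $2$. When $\alpha\to\infty$ and $\alpha=o(\ln\ell)$, they show that the optimal ratio is $(2+o(1))\frac{\ln\ell}{\alpha}$.
\end{abstract}

\section{Introduction}
Smart contracts let many people pool their money and enter an auction as one bidder. Such a group is called a decentralized autonomous organization (DAO). A well-known case is ConstitutionDAO, whose more than 17,000 members raised about \$47 million in 2021 to bid for a copy of the United States Constitution \cite{BGR}. Inside the winning DAO the item is a public good, so there is no physical reason to keep any member away from it. The reason is strategic: a member who gets access whatever it bids would rather let the others pay.

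Bahrani, Garimidi and Roughgarden \cite{BGR} modeled this situation by a two-level mechanism. Each DAO turns its members' bids into one bid for a second-price auction, and the winner then divides the price and the access. Their mechanism $M_\ell$ excludes low bidders and approximates the optimal welfare within the harmonic number $H_\ell\approx\ln\ell$, where $\ell$ is the largest size of a DAO. This is optimal in their model under equal treatment.

Chen and Zhou \cite{CZ} observed that the members of a DAO usually care about one another. They added $\alpha$ times the DAO's welfare to each member's utility, capped each payment by the member's value, and allowed partial access. Their main theorem \cite[Theorem~4]{CZ} gives a mechanism $M_1$ that satisfies individual rationality, budget balance and equal treatment, and is incentive compatible in generic games. For a given winning DAO, it improves on $M_\ell$ in willingness to pay, welfare and access. Two issues remain. First, $M_1$ can still give a member no access at all. Second, the comparison holds the winner and the price fixed, so it does not say whether the collective factor helps the auction as a whole.

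\subsection{Our Contributions}
We work in the model of \cite{CZ}, which is recalled in Section~\ref{s2}.

In Section~\ref{s3} we first show that, for every $\alpha>0$ and all large $\ell$, the worst-case ratio of $M_1$ is larger than $H_\ell$. We then construct a mechanism $M_2$ that collects the price in stages and lets access fall logarithmically with the bid. It keeps the four properties of $M_1$, and in generic games it also resists joint deviations inside a DAO. With suitable parameters it improves on $M_1$ in three ways at once.
\begin{itemize}
\item It bids at least as much as $M_1$. At any price $M_1$ can pay, every member gets at least as much access and utility.
\item Every member of the winning DAO gets access at least $\eta$, where the \emph{floor} $\eta>0$ depends only on $\alpha$.
\item Its ratio is at most $2+(\ln\ell)/c_\alpha$, where $c_\alpha>\max\{1,\frac{2+\alpha}{4}\}$. This is below $H_\ell$ for every $\alpha>0$ and all large $\ell$.
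\end{itemize}

In Section~\ref{s4} we show that little more is possible. The lower bound covers all \emph{admissible} mechanisms: deterministic mechanisms with the four properties that, as in \cite{BGR}, charge nonnegative payments and do not alter the bid of an individual bidder. Among them the optimal ratio is $\Theta(1+\frac{\ln\ell}{1+\alpha})$. If a fixed floor $\eta\in[0,1)$ is required, and $\alpha\to\infty$ with $\alpha=o(\ln\ell)$, the optimal ratio is
\[
(2+o(1))\,\frac{\ln\ell}{(1-\eta^2)\,\alpha},
\]
and $M_2$ attains it. In this regime, guaranteeing half access to everyone costs a factor of $4/3$. For every fixed $\alpha$ and every floor $0<\eta\le\frac{\alpha}{1+\alpha}$, we also determine, up to a factor $1+o(1)$, the fraction of its total value that a DAO can always bid.

For fixed $\alpha$ we do not determine the exact coefficient of $\ln\ell$ in the optimal ratio; our bounds on it differ by a factor less than $2$. At $\alpha=9$, for example, the coefficient is above $3$ for $M_1$, equal to $1$ for $M_\ell$, below $0.23$ for a three-stage version of $M_2$, and above $0.16$ for every admissible mechanism.

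\subsection{Related Work}
\noindent\textbf{DAOs in Auctions.}
The two-level framework is due to \cite{BGR}, and the collective utilities are due to \cite{CZ}. We also take from \cite{CZ} the idea of charging the smaller of the bid and a common level to all members who are not too far below that level. Our access rule and our use of several levels are different. The lower bound of \cite{BGR} concerns binary access and quasi-linear utilities, and Section~\ref{s3} shows that it does not carry over to the collective model.

\smallskip
\noindent\textbf{Cost Sharing.}
Splitting a cost equally among the largest group that can afford it is the serial, or Shapley, mechanism \cite{Moulin,MS}. Our stages are in the spirit of Moulin's rule \cite{Moulin}, in which each increment of a public good is paid for by those who consume it. Guo et al.~\cite{Guo} run serial cost sharing on part of a time horizon and release the rest to everybody, which is a precedent for our floor. Partial-access tiers also arise in \cite{MadSh}. Harmonic value profiles, and the use of equal treatment on tied bids, are familiar from the lower bounds in \cite{DMRS,BGR}.

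\smallskip
\noindent\textbf{Mechanisms with Budgets.}
Anari, Goel and Nikzad \cite{AGN} rescale a logarithmic allocation rule until a buyer's budget is used up. Our rule has a similar flavor, although the setting and the function differ. Ties are known to break truthfulness of the second-price auction under budgets \cite{LX}. For the same reason we keep the restriction of \cite{CZ} to generic games.

\section{Preliminaries}\label{s2}
One public good is sold to several DAOs, each with at most $\ell$ members. An individual bidder is a DAO of size one. Member $i$ of a DAO $G=[n]$ has a value $v_i\ge0$ and makes a bid $b_i\ge0$. All DAOs run the same lower-level mechanism. It submits a \emph{willingness to pay} $W(b)\ge0$ to a second-price auction. If the DAO wins at price $P$, the mechanism chooses accesses $x_i(b,P)\in[0,1]$ and payments $p_i(b,P)$. Members of a losing DAO get nothing and pay nothing.

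The collective factor $\alpha>0$ is public, and we write $\beta=1+\alpha$. The utility of \cite{CZ} is $-\infty$ if $p_i>v_i$. Otherwise it is $-p_i$ when $x_i=0$, and
\begin{equation}\label{eq:u}
u_i=\beta v_ix_i-p_i+\alpha\sum_{j\in G\setminus\{i\}}v_jx_j\qquad\text{when }x_i>0 .
\end{equation}
The following properties are required for all values and all bids of the others.
\begin{itemize}
\item[1.] {\em Individual rationality:} a truthful member has $u_i\ge0$.
\item[2.] {\em Budget balance:} $\sum_ip_i=P$ in the winning DAO.
\item[3.] {\em Equal treatment:} members of a DAO with equal bids have equal accesses and equal payments.
\item[4.] {\em Incentive compatibility in generic games:} bidding $v_i$ maximizes $u_i$, provided that the DAO's resulting bid does not tie with the highest competing bid.
\end{itemize}
As in \cite{CZ}, the last property is in dominant strategies: the other members' bids need not equal their values.

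\begin{definition}
A deterministic lower-level mechanism is \textbf{admissible} if it has properties 1--4, its payments are nonnegative, and $W(b_1)=b_1$ for an individual bidder. It has \textbf{floor} $\eta$ if every member of a winning DAO always gets $x_i\ge\eta$.
\end{definition}

The conditions beyond properties 1--4 are part of the model of \cite{BGR}, and $M_1$ meets them. The social welfare is $SW=\sum_iv_ix_i$, summed over the winning DAO, and $OPT\_SW=\max_G\sum_{i\in G}v_i$. The \emph{ratio} of a mechanism is the supremum of $OPT\_SW/SW$ under truthful bids. Our upper bounds on the ratio hold for any tie-breaking rule, and our lower bounds use instances without ties between DAOs.

Finally we recall $M_1$. Let $R_1(t)=\sum_{i:\,b_i\ge t/\beta}\min\{b_i,t\}$. With bids in non-increasing order, $M_1$ submits
\[
W_1(b)=\max_{i\in[n]}\sum_{j\le i}\min\{b_j,\beta b_i\}=\max_{t\ge0}R_1(t).
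\]
On winning at price $P>0$ it picks a level $P_1$ with $R_1(P_1)=P$. A member with $b_i\ge P_1/\beta$ pays $\min\{b_i,P_1\}$ and gets access $\min\{1,b_i/P_1\}$. The others pay nothing and are excluded. At price $0$ everyone gets full access.

\section{A Mechanism with Access for Every Member}\label{s3}
Under $M_1$ a DAO can win with money that comes mostly from members whose access is only about $1/\beta$. Its bid then overstates the welfare it will produce. This leads to the following bound, proved in Appendix~\ref{appA}.

\begin{proposition}\label{prop1}
For $\alpha>0$ and $\ell\ge2$, the ratio of $M_1$ is at least
$\frac{\beta H_\ell}{1+\ln\beta}\cdot\frac{\ell+\alpha}{\ell-1+\beta^2}$.
\end{proposition}

Since $\beta>1+\ln\beta$, this exceeds $H_\ell$ for large $\ell$.

\subsection{The Staged Mechanism}\label{s3.1}
Consider a member who pays its whole value $v$. It values its own access at $\beta v$ per unit. A slope of $1/(\beta v)$ in the access rule therefore deters a small underbid, and this slope integrates to a logarithm. A loss of $1/\beta$ in access is worth $v$, so it deters the member from not paying at all. Any access that is not needed for these two purposes can be given to everybody. In addition, we collect the price in equal installments at increasing levels. The later installments then have to come from members with high access.

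Mechanism $M_2$ has two parameters, a number of stages $m\ge1$ and a width $\gamma\ge0$, subject to
\[
\Lambda:=m(1+\gamma)<\beta .
\]
For a bid $y$ and levels $0\le s\le t$, define a \emph{charge} and a \emph{penalty} by
\[
c(y;s,t)=\begin{cases}\min\{y,t\}-\min\{y,s\},& y\ge e^{-\gamma}t\\ 0,& y<e^{-\gamma}t,\end{cases}
\]
\[
\varphi(y;t)=\begin{cases}0,& y\ge t\\ \ln(t/y),& e^{-\gamma}t\le y<t\\ 1+\gamma,& y<e^{-\gamma}t.\end{cases}
\]
A stage that goes from level $s$ to level $t$ raises $D_b(s,t)=\sum_ic(b_i;s,t)$. The aggregation function is
\begin{equation}\label{eq:W}
W(b)=m\cdot\max_{0=t_0\le t_1\le\dots\le t_m}\ \min_{k\in[m]}D_b(t_{k-1},t_k).
\end{equation}
The maximum exists because $D_b$ is upper semicontinuous and vanishes for $t>e^\gamma\max_ib_i$. A winning DAO runs Algorithm~\ref{alg1}.

\begin{algorithm}[h]
\small
\caption{Staged Cost Sharing}\label{alg1}
\LinesNumbered
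\KwIn{$b_1,\dots,b_n$ and a price $P\le W(b)$}
\KwOut{$x_1,\dots,x_n$ and $p_1,\dots,p_n$}
$\tau_0\leftarrow0$\;
\For{$k=1,\dots,m$}{
$\tau_k\leftarrow\min\{t\ge\tau_{k-1}: D_b(\tau_{k-1},t)\ge P/m\}$\;
}
\For{$i=1,\dots,n$}{
$p_i\leftarrow\sum_{k=1}^m c(b_i;\tau_{k-1},\tau_k)$\;
$x_i\leftarrow1-\frac1\beta\sum_{k=1}^m\varphi(b_i;\tau_k)$\;
}
\end{algorithm}

Each threshold $\tau_k$ is found by a sweep over the breakpoints $b_i$ and $e^\gamma b_i$. For $m=1$ and sorted bids, $W(b)=\max_i\sum_{j\le i}\min\{b_j,e^\gamma b_i\}$. In general $W(b)$ is the largest price at which all thresholds exist. The sweeps only compare affine functions of $P$, so parametric search \cite{Meg} finds $W(b)$ with a number of arithmetic operations polynomial in $n$ and $m$.

As an illustration, take the example of \cite{CZ}, with values $100,90,\dots,20$, $\alpha=1$ and $P=400$. Let $m=1$ and $\gamma=\ln2$. Both mechanisms use the level $56$ and charge the same amounts. The four smallest members get accesses of about $0.89,\,0.71,\,0.54,\,0$ under $M_1$, and $0.94,\,0.83,\,0.69,\,0.15$ under $M_2$.

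\subsection{Analysis of the Staged Mechanism}\label{s3.2}
Our main theorem is the following. It is proved in Appendix~\ref{appA}, together with its corollary.

\begin{theorem}\label{thm1}
Let $\alpha>0$, $\Lambda=m(1+\gamma)<\beta$ and $\kappa=1-\frac{\Lambda+\gamma-1}{2\beta}$.
\begin{itemize}
\item[(i)] $M_2$ is admissible and has floor $1-\Lambda/\beta>0$. In generic games, no set of members of one DAO can deviate so that one of them gains and none of them loses.
\item[(ii)] A DAO of size $n$ bids $W(b)\ge\frac{\Lambda}{\Lambda+\ln n}\sum_ib_i$.
\item[(iii)] The ratio of $M_2$ is at most $\frac1\kappa\left(1+\frac{\ln\ell}{\Lambda}\right)$.
\item[(iv)] If $\gamma\ge\ln\beta$, then $W(b)\ge W_1(b)$. Moreover, at every price $P\le W_1(b)$, each member gets full access or strictly more access than under $M_1$, and under truthful bids its utility is at least as high.
\end{itemize}
\end{theorem}

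For $m=1$ and $\gamma=\ln\beta$ the two mechanisms submit the same bids, so the comparison in (iv) applies to every instance of the whole auction. Other parameters give better ratio bounds. Both choices below have $\gamma\ge\ln\beta$, so all four parts of the theorem hold for them.

\begin{corollary}\label{cor1}
(a) For any $\alpha>0$, take $m=1$ and $\gamma=\max\{\ln\beta,\alpha/2\}$. The ratio of $M_2$ is at most $2+(\ln\ell)/c_\alpha$, where
\[
c_\alpha=\frac{(1+\gamma)(\beta-\gamma)}{\beta}>\max\Big\{1,\ \frac{\beta^2+2\beta-1}{4\beta}\Big\}\ge\frac{2+\alpha}4 .
\]
(b) Fix $\eta\in[0,1)$. For large $\alpha$, take $\gamma=\ln\beta$ and the largest $m$ with $\Lambda<(1-\eta)\beta$. Then $M_2$ has floor $\eta$ and ratio at most $3+(2+o(1))\frac{\ln\ell}{(1-\eta^2)\alpha}$, where $o(1)$ refers to $\alpha\to\infty$ and does not depend on $\ell$.
\end{corollary}

Like $M_1$, our mechanism needs the restriction to generic games. If two individual bidders both have value $v>0$, the one who loses the tie can overbid, pay $v$, and obtain utility $\alpha v$.

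\section{Limits of Admissible Mechanisms}\label{s4}
We now bound the willingness to pay and the welfare of an arbitrary admissible mechanism. We do not assume that it is monotone, continuous or scale invariant.

\subsection{The Lower Bound}\label{s4.1}
Write $z^+=\max\{z,0\}$, and for $0\le\Lambda\le\beta$ let
\[
F(\Lambda)=\Lambda-\frac{((\Lambda-1)^+)^2}{2\beta}.
\]

\begin{theorem}\label{thm2}
There are absolute constants $c_0,\ell_0$ such that the following holds for all $\ell\ge\ell_0$, $\alpha>0$ and $\eta\in[0,1)$. Let $\Lambda=(1-\eta)\beta$ and $L=\ln\ell-c_0\ln\ln\ell$. For every admissible mechanism with floor $\eta$,
\begin{itemize}
\item[(i)] some nonzero profile $a$ of $\ell$ bids has $W(a)\le\frac{\Lambda+4/\ln\ell}{L}\sum_ia_i$, and
\item[(ii)] the ratio is at least $\frac{L}{F(\Lambda)+4/\ln\ell}$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{appB}, and the idea is as follows. Let two DAOs with nearly the same harmonic values compete. If a member with access lowers its bid to its payment, its DAO must still win. So we can lower the winner's values until every member with access pays almost its whole value. Next we raise one member's bid step by step, and at each step we tie it with a small group of others. Equal treatment and budget balance force it to pay almost its whole bid. Incentive compatibility then forces its access to grow at a logarithmic rate. Since access never exceeds $1$, it must have been correspondingly low at the start.

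The main obstacle is that an excluded member with a high bid may be admitted during this process and take over part of the price. We control this by choosing the lowered profile to minimize a potential function.

\subsection{Comparison with the Staged Mechanism}\label{s4.2}
Combining the two theorems gives the following, also proved in Appendix~\ref{appB}.

\begin{corollary}\label{cor2}
Among admissible mechanisms:
\begin{itemize}
\item[(a)] The optimal ratio is $\Theta(1+\frac{\ln\ell}{1+\alpha})$, with absolute constants. For fixed $\alpha>0$ and all large $\ell$, the mechanism of Corollary~\ref{cor1}(a) is within a factor $2$ of it.
\item[(b)] Fix $\eta\in[0,1)$, and let $\alpha\to\infty$ with $\alpha=o(\ln\ell)$. The optimal ratio with floor $\eta$ is $(2+o(1))\frac{\ln\ell}{(1-\eta^2)\alpha}$, as attained in Corollary~\ref{cor1}(b).
\item[(c)] Fix $\alpha>0$ and $0<\eta\le\alpha/\beta$, and let $\ell\to\infty$. With floor $\eta$, the best worst-case value of $W(b)/\sum_ib_i$ is $(1+o(1))\frac{(1-\eta)\beta}{\ln\ell}$, as attained by $M_2$ with $m=1$ and $\gamma=\alpha-\beta\eta$.
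\end{itemize}
\end{corollary}

For comparison with (c), the proof of Proposition~\ref{prop1} shows that $M_1$ may bid only a fraction $(1+\ln\beta)/H_\ell$ of the total value.

\section{Future Directions}
Within admissible mechanisms, a constant welfare ratio is possible exactly when $1+\alpha=\Omega(\ln\ell)$, and a positive floor is compatible with the optimal order of the ratio for every $\alpha>0$. The exact coefficient of $\ln\ell$ for fixed $\alpha$ remains open. Our lower bound uses determinism, equal treatment, and truthfulness against arbitrary bids of the other members. It would be interesting to know whether a better ratio is possible when truthfulness is required only against truthful bids. Another question is what can be done when each member has its own private collective factor.

\appendix
\section{Missing Proofs for Section~\ref{s3}}\label{appA}

\begin{proof}[of Proposition~\ref{prop1}]
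Choose $t\in(\max\{1,\alpha\},\beta)$, put $P=\ell-1+t$, and choose $0<\theta<P/(1+\ln\beta)$. Consider three bidders.

The first is a DAO with one member of value $\beta$ and $\ell-1$ members of value $1$. It bids $\ell-1+\beta>P$. The second is an individual of value $P$. The third is a DAO with values $\theta/j$ for $j\in[\ell]$. It bids less than $P$, because for every $i$
\[
\sum_{j\le i}\min\Big\{\frac1j,\frac\beta i\Big\}\le\int_0^i\min\Big\{\frac1y,\frac\beta i\Big\}\,dy=1+\ln\beta .
\]

So the first DAO wins at price $P$. For this DAO, $R_1(y)\le\ell<P$ when $y\le1$, and $R_1(y)\le\beta<P$ when $y>\beta$. In between, $R_1(y)=\ell-1+y$. Hence $P_1=t$ and $SW=\beta+(\ell-1)/t$, while $OPT\_SW\ge\theta H_\ell$. Letting $\theta\to P/(1+\ln\beta)$ and $t\to\beta$ gives the bound. \qed
\end{proof}

\medskip
The proof of Theorem~\ref{thm1} uses three lemmas. Note that $c(y;s,t)$ is non-decreasing in $y$ and non-increasing in $s$, and that $\varphi(y;t)$ is non-increasing in $y$ and non-decreasing in $t$. We say that a sequence $0=t_0\le\dots\le t_m$ \emph{covers} $P$ at $b$ if $D_b(t_{k-1},t_k)\ge P/m$ for all $k\in[m]$.

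\begin{lemma}\label{lem1}
Whenever $\tau_k$ exists, $D_b(\tau_{k-1},\tau_k)=P/m$. If $(t_k)$ covers $P$ at $b$, then all thresholds exist and $\tau_k\le t_k$ for all $k$. In particular, all thresholds exist if and only if $P\le W(b)$.
\end{lemma}
\begin{proof}
For $P=0$ all thresholds are $0$, so let $P>0$. The map $t\mapsto D_b(s,t)$ is upper semicontinuous and left-continuous, and $D_b(s,s)=0$. By upper semicontinuity, the set in line~3 has a minimum whenever it is nonempty. This minimum exceeds $\tau_{k-1}$, so left-continuity gives the equality.

If $\tau_{k-1}\le t_{k-1}$, then $D_b(\tau_{k-1},t_k)\ge D_b(t_{k-1},t_k)\ge P/m$. Thus $\tau_k$ exists and is at most $t_k$, and the second claim follows by induction. The last claim follows from \eqref{eq:W}. \qed
\end{proof}

For a sequence $0=\tau_0\le\dots\le\tau_m$, let $\pi_\tau(y)$ and $X_\tau(y)$ be the payment and the access that lines 5--6 assign to a bid $y$. Let $k_\tau(y)$ be the largest $k\in\{0,\dots,m\}$ with $y\ge e^{-\gamma}\tau_k$.

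\begin{lemma}\label{lem2}
(a) For $k\le k_\tau(y)$, the first $k$ charges of $y$ sum to $\min\{y,\tau_k\}$, and $\pi_\tau(y)=\min\{y,\tau_{k_\tau(y)}\}$. The bids $y$ and $\pi_\tau(y)$ have the same charge and the same penalty in every stage.

(b) If $\tau\le\tau'$ coordinatewise and $y'\le y$, then $X_\tau(y)\ge X_{\tau'}(y')$ and
\[
\beta yX_\tau(y)-\pi_\tau(y)\ \ge\ \beta yX_{\tau'}(y')-\pi_{\tau'}(y').
\]
\end{lemma}
\begin{proof}
(a) The charges telescope up to stage $k_\tau(y)$ and vanish afterwards. For the last claim we may assume that $\pi_\tau(y)=\tau_k<y$, where $k=k_\tau(y)$. Then both bids are at least $\tau_j$ for $j\le k$, and both are below $e^{-\gamma}\tau_j$ for $j>k$.

(b) We have $\varphi(y;\tau_j)\le\varphi(y';\tau'_j)$ for every $j$, which gives the first claim. Put $p=\pi_\tau(y)$ and $p'=\pi_{\tau'}(y')$. The second claim is clear if $p\le p'$, so let $p>p'$. Then $k=k_\tau(y)\ge1$, and it suffices to show that
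\[
y\,\big(\varphi(y';\tau'_k)-\varphi(y;\tau_k)\big)\ge p-p' .
\]
Note that $k_{\tau'}(y')\le k$.

Case 1: $k_{\tau'}(y')<k$. The first penalty is $1+\gamma$ and the second is at most $\gamma$. So the left side is at least $y\ge p$.

Case 2: $k_{\tau'}(y')=k$. Here $p=\min\{y,\tau_k\}$ and $p'=\min\{y',\tau_k'\}>0$. The two penalties are $\ln(\tau'_k/p')$ and $\ln(\tau_k/p)$. So the left side is at least $p\ln(p/p')\ge p-p'$. \qed
\end{proof}

\begin{lemma}\label{lem3}
For every profile of $n$ bids, $\sum_ib_i\le W(b)\,(1+\frac{\ln n}{\Lambda})$.
\end{lemma}
\begin{proof}
Take $P>W(b)$ and put $\theta=P/m$. By Lemma~\ref{lem1} there is a first stage $k\le m$ whose threshold does not exist. Set $\tau_k=\infty$. For each $j\le k$ we then have $D_b(\tau_{j-1},t)\le\theta$ for all finite $t\in[\tau_{j-1},\tau_j]$. Let $N_j=\max\{1,|\{i:b_i>\tau_{j-1}\}|\}$, so that $n\ge N_1\ge\dots\ge N_{k+1}=1$.

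Fix $j\le k$ and let $z_i=\min\{b_i,\tau_j\}-\min\{b_i,\tau_{j-1}\}$. For $\sigma>0$ define
\[
R(\sigma)=\sum_{i:\,z_i\ge e^{-\gamma}\sigma}\min\{z_i,\sigma\}.
\]
Put $t=\min\{\tau_{j-1}+\sigma,\tau_j\}$. Each $i$ in this sum has $b_i\ge\tau_{j-1}+e^{-\gamma}\sigma\ge e^{-\gamma}t$, and so $c(b_i;\tau_{j-1},t)=\min\{z_i,\sigma\}$. Hence $R(\sigma)\le\theta$. Clearly also $R(\sigma)\le N_j\sigma$.

At least $N_{j+1}$ members attain $z^*=\max_iz_i$. If $z^*>0$, then $N_{j+1}z^*\le R(z^*)\le\theta$. So in all cases $R(\sigma)=0$ for $\sigma>e^\gamma\theta/N_{j+1}$. Integrating term by term,
\begin{align*}
(1+\gamma)\sum_iz_i=\int_0^\infty R(\sigma)\frac{d\sigma}\sigma
&\le\int_0^{\theta/N_j}N_j\,d\sigma+\int_{\theta/N_j}^{e^\gamma\theta/N_{j+1}}\theta\,\frac{d\sigma}{\sigma}\\
&=\theta\Big(1+\gamma+\ln\frac{N_j}{N_{j+1}}\Big).
\end{align*}
Summing over $j\le k$ gives $\sum_ib_i\le\theta(m+\frac{\ln n}{1+\gamma})=P(1+\frac{\ln n}\Lambda)$. Now let $P$ decrease to $W(b)$. \qed
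\end{proof}

\begin{proof}[of Theorem~\ref{thm1}]
Claim (ii) is Lemma~\ref{lem3}. The rest is shown in four parts.

\medskip
\noindent{\em 1. The floor and the basic properties.}

Each penalty lies in $[0,1+\gamma]$, so $1-\Lambda/\beta\le x_i\le1$. Payments are nonnegative, and they sum to $P$ by Lemma~\ref{lem1}. Equal treatment is immediate from the rule. For an individual bidder the charges sum to at most $b_1$, and $t_k=kb_1/m$ covers $b_1$. Thus $W(b_1)=b_1$.

A truthful member pays at most $v_i$ by Lemma~\ref{lem2}(a). Lemma~\ref{lem2}(b) with $\tau'=\tau$ and $y'=0$ gives $\beta v_ix_i-p_i\ge0$. So $M_2$ is individually rational.

\medskip
\noindent{\em 2. Individual and joint deviations.}

Let $P$ be the highest competing bid. Let $b$ be a profile in which the members of a set $T$ are truthful and $W(b)\ne P$. Suppose that they deviate, giving the profile $b'$. If the DAO loses at $b'$, nobody in $T$ gains, by individual rationality. If some member of $T$ pays more than its value at $b'$, that member loses. So assume that the DAO wins at $b'$ with thresholds $\tau'$, and that $y_i:=\pi_{\tau'}(b'_i)\le v_i$ for all $i\in T$. Define $y_i$ in the same way for $i\notin T$. Then $y_i\le b_i$ for every member.

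By Lemma~\ref{lem2}(a), for all $i$ and $k$,
\[
c(b'_i;\tau'_{k-1},\tau'_k)=c(y_i;\tau'_{k-1},\tau'_k)\le c(b_i;\tau'_{k-1},\tau'_k).
\]
Hence $\tau'$ covers $P$ at $b$. As $W(b)\neq P$, we get $W(b)>P$. So the DAO wins at $b$, and its thresholds satisfy $\tau\le\tau'$ by Lemma~\ref{lem1}.

At $b'$, member $i$ has access $X_{\tau'}(y_i)$ and payment $\pi_{\tau'}(y_i)$. Apply Lemma~\ref{lem2}(b) with $y=b_i$ and $y'=y_i$. Every member's access is at least as high at $b$ as at $b'$. For $i\in T$, so is $\beta v_ix_i-p_i$. By \eqref{eq:u}, no member of $T$ gains, whatever the values of the others are. The case $|T|=1$ is incentive compatibility, and (i) follows.

\medskip
\noindent{\em 3. The ratio.}

Consider a truthful winning DAO with profile $b$. The thresholds for the price $W(b)$ cover every lower price. By Lemmas~\ref{lem1} and~\ref{lem2}(b), the welfare is therefore smallest when $P=W(b)$, and we consider this price.

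A member with a positive charge in stage $k$ has $b_i>\tau_{k-1}$ and $b_i\ge e^{-\gamma}\tau_k$. Its penalty is $0$ before stage $k$ and at most $\gamma$ in stage $k$. So $x_i\ge1-(\gamma+(m-k)(1+\gamma))/\beta$. Each stage raises exactly $P/m$, hence
\[
SW\ge\sum_ip_ix_i\ge\frac Pm\sum_{k=1}^m\Big(1-\frac{\gamma+(m-k)(1+\gamma)}\beta\Big)=\kappa\,W(b).
\]
Here $\kappa>0$, since $\gamma<\Lambda<\beta$. The winner bids at least as much as the DAO with the largest total value. By Lemma~\ref{lem3}, $OPT\_SW\le W(b)(1+\frac{\ln\ell}\Lambda)$, which proves (iii).

\medskip
\noindent{\em 4. Comparison with $M_1$.}

Let $\gamma\ge\ln\beta$. We claim that if $R_1(t)\ge P$, then all thresholds for the price $P$ exist and are at most $t$. Suppose that this holds before stage $k$, and let $S=\{i:b_i\ge t/\beta\}$. Each $i\in S$ has $b_i\ge e^{-\gamma}t\ge e^{-\gamma}\tau_{k-1}$, so its charges in the first $k-1$ stages telescope to $\min\{b_i,\tau_{k-1}\}$. These stages raise $(k-1)P/m$ in total. Therefore
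\[
D_b(\tau_{k-1},t)\ge\sum_{i\in S}\big(\min\{b_i,t\}-\min\{b_i,\tau_{k-1}\}\big)\ge P-\frac{(k-1)P}m\ge\frac Pm .
\]
So $\tau_k\le t$, and the claim holds. Taking $t$ to maximize $R_1$ gives $W(b)\ge W_1(b)$.

At price $0$ the two mechanisms agree. For $0<P\le W_1(b)$, the claim gives $\tau_m\le P_1$. A member with $b_i\ge P_1$ thus has full access. A member with $b_i<P_1/\beta$ has positive access under $M_2$ and none under $M_1$. A member with $b_i=wP_1$, where $1/\beta\le w<1$, has access $w$ under $M_1$ and at least $1+\frac m\beta\ln w$ under $M_2$. The function $1+\frac m\beta\ln w-w$ is concave and vanishes at $w=1$. It is positive at $w=1/\beta$, because $m\ln\beta\le m\gamma<\beta-1$. So it is positive on $[1/\beta,1)$.

Finally, a member admitted by $M_1$ pays $\min\{b_i,P_1\}$ there, and at most $\min\{b_i,\tau_m\}$ under $M_2$. No access has decreased, so its utility has not decreased. A member excluded by $M_1$ has utility $0$ there, and $M_2$ is individually rational. This proves (iv). \qed
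\end{proof}

\begin{proof}[of Corollary~\ref{cor1}]
(a) We have $0<\gamma<\alpha$, so $\Lambda<\beta$. Also $\kappa=1-\gamma/\beta\ge1/2$ and $\Lambda\kappa=c_\alpha$, which gives the bound on the ratio. Next,
\[
\beta c_\alpha=\beta+\gamma(\alpha-\gamma)=\frac{(\beta+1)^2}4-\Big(\gamma-\frac\alpha2\Big)^2 .
\]
The first form shows that $c_\alpha>1$. Since $0\le\gamma-\alpha/2\le\ln2-1/2$, the second shows that $\beta c_\alpha>((\beta+1)^2-2)/4$.

(b) Here $\Lambda=(1-\eta)\beta-O(\ln\beta)$ and $\kappa=\frac{1+\eta}2+O(\frac{\ln\beta}\beta)$. So $\kappa\ge1/3$ for large $\alpha$, and $\Lambda\kappa=\frac{1-\eta^2}2\beta+O(\ln\beta)$. \qed
\end{proof}

\section{Missing Proofs for Section~\ref{s4}}\label{appB}
Fix an admissible mechanism with floor $\eta$, and put $\Lambda=(1-\eta)\beta$. Let
\[
\delta=\frac1{\lceil\ln\ell\rceil},\quad C=\frac2{\delta^{3}},\quad K=\frac{20}{\delta^{5}},\quad \varepsilon=\frac\delta K,\quad h=\frac{\delta^2}{K^2},\quad \mu=\frac{(1+\delta)^3}{1-\delta}.
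\]
Take $\ell$ large enough that $\delta\le1/2$ and $h\ell>2$. Define a profile $a$ of $\ell$ bids by $a_i=\min\{h,1/i\}$ for $i\le\ell/2$, and $a_i=0$ otherwise. Comparison with an integral gives
\begin{equation}\label{eq:a}
\ln(h\ell/2)\le\sum_ia_i\le1+\ln\ell\le2/\delta .
\end{equation}
Choose $0<\nu\le\delta/\ell^2$ such that $h$ and all $a_i$ are multiples of $\nu$. A \emph{grid bid} is a multiple of $\nu$ in $[0,h]$, and a \emph{grid profile} consists of $\ell$ grid bids. There are finitely many grid profiles. Theorem~\ref{thm2} will follow from the next statement.

\begin{proposition}\label{prop2}
Let $0<P<W(a)$, where $P\ne W(r)$ for every grid profile $r$. Then $P\le\mu(\Lambda+4\delta)$, and some grid profile $q$ satisfies $W(q)>P$ and $\sum_iq_ix_i(q,P)\le\mu(F(\Lambda)+4\delta)$.
\end{proposition}

Fix such a $P$, and let the DAO compete with an individual who bids $P$. No grid profile causes a tie, so incentive compatibility applies at all of them. We drop $P$ from the notation. A grid profile $r$ is \emph{winning} if $W(r)>P$, and its \emph{included} members form the set $A(r)=\{i:x_i(r)>0\}$. Individual rationality, with the other members' values equal to $0$, gives
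\begin{equation}\label{eq:ir}
0\le p_i(r)\le\min\{r_i,\ \beta r_ix_i(r)\}.
\end{equation}
In particular, only included members pay.

If some winning grid profile has at most one included member, then $P$ and the welfare of that profile are at most $h\le\delta$, and Proposition~\ref{prop2} holds. In the next three lemmas we therefore assume that every winning grid profile has at least two included members.

\begin{lemma}\label{lem4}
Let $r$ be a winning grid profile and $i\in A(r)$. Let $r'$ be obtained by changing the bid of $i$ to a grid bid $y\ge p_i(r)$. Then $r'$ is winning, $A(r')\supseteq A(r)$, $x_j(r')\ge x_j(r)$ for all $j\ne i$, and
\[
\beta y\,\big(x_i(r')-x_i(r)\big)\ge p_i(r')-p_i(r).
\]
\end{lemma}
\begin{proof}
Let $i$ have value $y$. Let the others bid as in $r$ and have arbitrary values $v_j$. By bidding $r_i$, member $i$ obtains $\beta yx_i(r)-p_i(r)+\alpha\sum_{j\ne i}v_jx_j(r)$. Some $j\neq i$ is included, so this is positive when $v_j$ is large. The truthful utility is then positive as well, which forces $r'$ to be winning and $i\in A(r')$. These two facts depend only on the bids.

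Incentive compatibility now says that, for all values $v_j\ge0$,
\[
\beta y\big(x_i(r')-x_i(r)\big)+\alpha\sum_{j\ne i}v_j\big(x_j(r')-x_j(r)\big)\ge p_i(r')-p_i(r).
\]
Setting all $v_j=0$ gives the stated inequality. Letting a single $v_j\to\infty$ gives $x_j(r')\ge x_j(r)$. \qed
\end{proof}

Let $q$ minimize the potential
\[
\Phi(r)=\sum_ir_i+C\sum_i(r_i-a_i)^+
\]
among winning grid profiles. Write $A=A(q)$ and $N(y)=|\{i:q_i\ge y\}|$.

\begin{lemma}\label{lem5}
(a) $\sum_i(q_i-a_i)^+\le\delta^2$, and $yN(y)\le(1+\delta)^2$ for all $y\ge0$.

(b) $p_i(q)>q_i-\nu$ for all $i\in A$.

(c) Every winning grid profile $r\ge q$ satisfies
\[
\sum_{i\in A(r)}(r_i-p_i(r))\le(1+C)\sum_i(r_i-q_i)+\ell\nu .
\]
\end{lemma}
\begin{proof}
(a) The profile $a$ is winning, so $\Phi(q)\le\Phi(a)\le2/\delta$. This gives the first bound. Let $y>0$ and $q_i\ge y$. Either $a_i\ge y/(1+\delta)$, which holds for at most $(1+\delta)/y$ members, or $q_i-a_i>\delta y/(1+\delta)$, which holds for at most $\delta(1+\delta)/y$ members.

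(b) Otherwise we could lower $q_i$ by $\nu$. The profile would remain winning by Lemma~\ref{lem4}, and $\Phi$ would decrease.

(c) Start from $r$. While some included member bids at least $\nu$ more than it pays, lower its bid by $\nu$. By Lemma~\ref{lem4}, this ends at a winning grid profile $r'\le r$ with $A(r')\supseteq A(r)$. Budget balance at $r'$ gives $\sum_{i\in A(r)}r'_i\le P+\ell\nu$. Budget balance at $r$ gives $\sum_{i\in A(r)}p_i(r)=P$. Hence
\[
\Phi(r)-\Phi(r')\ge\sum_{i\in A(r)}(r_i-r_i')\ge\sum_{i\in A(r)}(r_i-p_i(r))-\ell\nu .
\]
On the other hand, $\Phi(r)-\Phi(r')\le\Phi(r)-\Phi(q)\le(1+C)\sum_i(r_i-q_i)$. \qed
\end{proof}

\begin{lemma}\label{lem6}
For $j\in A$, let $S_j=\sum_{i\in A:\,q_i\ge q_j}q_i$. Then
\[
S_j\le\mu\big(\min\{1,\ell q_j\}+\beta(1-x_j(q))\big)+2\delta .
\]
\end{lemma}
\begin{proof}
The proof has three steps.

\medskip
\noindent{\em 1. Choosing the levels.}

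Call a positive bid $y\in\{q_i:i\in A\}$ \emph{crowded} if at least $K$ members of $A$ have bids in $[(1-\varepsilon)y,y]$. The members of $A$ with uncrowded bids have total bid at most $Kh/\varepsilon=\delta$. To see this, take the largest uncrowded bid $y\le h$. The bids of $A$ in $[(1-\varepsilon)y,y]$ sum to less than $Ky$. Repeat with the largest uncrowded bid below $(1-\varepsilon)y$, and sum the geometric series.

Put $y_0=q_j$. For $t\ge1$, let $y_t$ be the least crowded bid that is at least $\max\{(1+\delta)y_{t-1},\delta/\ell\}$, for as long as one exists. Call the resulting levels $y_1,\dots,y_d$, where possibly $d=0$. For each $t\in[d]$, choose a set $B_t$ of $K$ members of $A$ with bids in $[(1-\varepsilon)y_t,y_t]$. Since $(1-\varepsilon)y_t>y_{t-1}$, these sets are disjoint and do not contain $j$. Let
\[
Z=\sum_{t=1}^d\Big(1-\frac{y_{t-1}}{y_t}\Big).
\]

\noindent{\em 2. Bounding $S_j$ in terms of $Z$.}

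Uncrowded bids contribute at most $\delta$ to $S_j$, and so do bids below $\delta/\ell$. For any other term $q_i$ of $S_j$, let $y_t$ be the largest level with $y_t\le q_i$, where $t\ge0$. The choice of the levels gives $q_i<(1+\delta)y_t$. Writing $y_t$ as a sum of increments and using Lemma~\ref{lem5}(a),
\begin{align*}
S_j&\le(1+\delta)\Big(y_0N(y_0)+\sum_{t=1}^d(y_t-y_{t-1})N(y_t)\Big)+2\delta\\
&\le(1+\delta)^3\big(\min\{1,\ell q_j\}+Z\big)+2\delta .
\end{align*}

\noindent{\em 3. Bounding $Z$ in terms of the access of $j$.}

Put $r^0=q$. For $t=1,\dots,d$, start from $r^{t-1}$ and raise the bids in $B_t$ to $y_t$, one at a time. Call the result $\tilde r^t$. Then raise the bid of $j$ from $y_{t-1}$ to $y_t$, and call the result $r^t$. By \eqref{eq:ir}, Lemma~\ref{lem4} applies to each change. So all these profiles are winning, all members of $A$ remain included, and $x_j(\tilde r^t)\ge x_j(r^{t-1})$.

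The levels grow geometrically, so the total increase is
\[
\sum_i(r_i^t-q_i)\le y_t+K\varepsilon\sum_{u=1}^ty_u\le y_t+\delta\cdot\frac{1+\delta}\delta\,y_t\le3y_t .
\]
Also $\ell\nu\le\delta/\ell\le y_t$. Lemma~\ref{lem5}(c) thus gives $\sum_{i\in A(r^t)}(r^t_i-p_i(r^t))\le10\delta^{-3}y_t$, and every term of this sum is nonnegative. The members of $B_t\cup\{j\}$ all bid $y_t$ in $r^t$, so they pay the same amount by equal treatment. Therefore
\[
y_t-p_j(r^t)\le\frac{10\delta^{-3}y_t}K=\frac{\delta^2y_t}2\le\delta(y_t-y_{t-1}).
\]
Since $p_j(\tilde r^t)\le y_{t-1}$, Lemma~\ref{lem4} for the change from $\tilde r^t$ to $r^t$ yields
\[
\beta y_t\big(x_j(r^t)-x_j(r^{t-1})\big)\ge p_j(r^t)-y_{t-1}\ge(1-\delta)(y_t-y_{t-1}).
\]
Divide by $y_t$ and sum over $t$. As $x_j(r^d)\le1$, we obtain $(1-\delta)Z\le\beta(1-x_j(q))$. Substituting into Step~2 proves the lemma. \qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop2}]
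Let $S=\sum_{i\in A}q_i$. We first show that
\begin{equation}\label{eq:S}
S\le\mu(\Lambda+\delta)+3\delta .
\end{equation}

Case 1: $\eta>0$. All members are included. At least $\ell/2$ of them have $a_i=0$, so by Lemma~\ref{lem5}(a) some $j$ has $q_j\le2\delta^2/\ell\le\delta/\ell$. Then $S\le S_j+\delta$, and \eqref{eq:S} follows from Lemma~\ref{lem6} and $x_j(q)\ge\eta$.

Case 2: $\eta=0$, so $\Lambda=\beta$. If all bids in $A$ are below $\delta/\ell$, then $S\le\delta$. Otherwise let $j\in A$ have the least bid that is at least $\delta/\ell$. Again $S\le S_j+\delta$. By \eqref{eq:ir} and Lemma~\ref{lem5}(b),
\[
\beta x_j(q)\ge1-\nu/q_j\ge1-1/\ell\ge1-\delta .
\]
So $1+\beta(1-x_j(q))\le\beta+\delta$, and Lemma~\ref{lem6} gives \eqref{eq:S}.

By budget balance and \eqref{eq:ir}, $P\le S\le\mu(\Lambda+4\delta)$. It remains to bound the welfare. Let $g(w)=\min\{1,(1-\frac{w-1}\beta)^+\}$, so that $\int_0^\Lambda g=F(\Lambda)$. List the members of $A$ by non-increasing bid, and give them consecutive intervals of lengths $q_j$ in $[0,S]$. A point $u$ in the interval of $j$ has $u\le S_j$. By Lemma~\ref{lem6}, $x_j(q)\le g((u-2\delta)/\mu)$. Using \eqref{eq:S} and $0\le g\le1$,
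\[
\sum_jq_jx_j(q)\le\int_0^Sg\Big(\frac{u-2\delta}\mu\Big)du\le2\delta+\mu\int_0^{\Lambda+2\delta}g(w)\,dw\le\mu(F(\Lambda)+4\delta).
\]
This completes the proof. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm2}]
We have $h=\delta^{12}/400$ and $(1+\delta)\mu=1+O(1/\ln\ell)$. So there are absolute constants $c_0,\ell_0$ such that, for $\ell\ge\ell_0$,
\begin{equation}\label{eq:L}
\frac{\ln(h\ell/2)}{(1+\delta)\mu}\ge L>0 .
\end{equation}

(i) If $W(a)>0$, Proposition~\ref{prop2} applies to all but finitely many prices in $(0,W(a))$. Hence in any case $W(a)\le\mu(\Lambda+4\delta)$. Now use \eqref{eq:a}, \eqref{eq:L} and $\delta\le1/\ln\ell$.

(ii) Suppose first that $W(\lambda a)\le W(\lambda a/(1+\delta))$ for all $\lambda>0$. Then an individual of value $W(a)+1$ beats the DAO with values $(1+\delta)^ka$ for every $k\ge0$, and the ratio is infinite.

Otherwise some $\lambda>0$ has $W(\lambda a/(1+\delta))<W(\lambda a)$. Changing the unit of money preserves admissibility, the floor and the ratio, so we may take $\lambda=1$. Choose $P$ strictly between $W(a/(1+\delta))$ and $W(a)$, avoiding the finitely many values of $W$ on grid profiles. Let $q$ be given by Proposition~\ref{prop2}.

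Consider an auction with three truthful bidders: a DAO with values $q$, an individual with value $P$, and a DAO with values $a/(1+\delta)$. The first wins at price $P$, so $SW\le\mu(F(\Lambda)+4\delta)$. The third shows that $OPT\_SW\ge\ln(h\ell/2)/(1+\delta)$. The claim follows from \eqref{eq:L}. \qed
\end{proof}

\begin{proof}[of Corollary~\ref{cor2}]
(a) Every mechanism has floor $0$, and $F(\beta)=\frac{\beta^2+2\beta-1}{2\beta}\le\beta$. Theorem~\ref{thm2}(ii), together with the fact that every ratio is at least $1$, gives the lower bound $\Omega(1+\frac{\ln\ell}{\beta})$. Corollary~\ref{cor1}(a) gives the matching upper bound. For fixed $\alpha$, the two bounds are $(1-o(1))\ln\ell/F(\beta)$ and $(1+o(1))\ln\ell/c_\alpha$, and $c_\alpha>F(\beta)/2$.

(b) We have $F((1-\eta)\beta)=\frac{1-\eta^2}2\beta+O(1)$. Combine Theorem~\ref{thm2}(ii) with Corollary~\ref{cor1}(b). The additive term $3$ is negligible because $\alpha=o(\ln\ell)$.

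(c) The stated parameters have $\gamma\ge0$ and $\Lambda=(1-\eta)\beta<\beta$, so $M_2$ has floor $\eta$. Combine Theorem~\ref{thm1}(ii) with Theorem~\ref{thm2}(i). \qed
\end{proof}

\end{document}
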